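# Tight Question Bounds for Interactive Mining with a Fixed Number of Unordered Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Wong asked how many pairwise questions are needed to find a user's favorite among $n$ tuples with ordered and unordered attributes. In their model, the user ranks tuples by Euclidean distance to a hidden expected point and answers without mistakes. Only tuples of the dataset may be displayed. They proved a bound of $\Theta(\log n)$ for one attribute of each kind. Their general bounds are $O(n)$ and $O(c\log n)$, where $c$ depends on the run.

In this paper, we determine the worst-case number of questions in this model for every fixed number $k\ge2$ of unordered attributes and any number of ordered attributes. We first treat the special case of $B$-bit attribute values, where finding an exact favorite takes $\Theta(\min\{n,B\})$ questions. We then treat arbitrary real values. For $0\le\varepsilon\le1$, finding a tuple whose distance is within a factor $1+\varepsilon$ of the smallest takes
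$$\Theta\big(\log n+\min\{n,\varepsilon^{-k/4}\}\big)$$
questions. Our algorithms are deterministic, and our lower bounds also hold for randomized algorithms. The hidden constants depend only on $k$.

## 1 INTRODUCTION

Consider a dataset of apartments. Every tenant prefers a lower rent, so rent is an *ordered* attribute. Tenants disagree about the best floor and the best location, so these are *unordered* attributes. A tenant may be unable to describe her ideal apartment, but she can usually say which of two listed apartments she likes more. A search system should reach her favorite after few such questions.

Wang and Wong [14] formalized this task as *Interactive Mining with Ordered and Unordered Attributes (IOU)* and proved a lower bound of $\Omega(\log n)$ questions. Their algorithm *DI* matches it when there is one ordered and one unordered attribute [14, Theorem 4.5]. With more attributes, their algorithm *BS* asks $O(n)$ questions. Their algorithm *EDI* asks $O(c\log n)$, where $c$ counts how often its binary search is initialized [14, Theorems 5.7 and 5.10]. No constant bound on $c$ is proved, so the general case was left between $\log n$ and $n$.

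Work on linear optimization by comparisons [3, 11] gives a partial answer. For $B$-bit data in fixed dimension, it yields $O(B\log B\log n)$ questions. This bound multiplies the cost of the precision by the cost of the dataset size. It also gives nothing for real data whose distances span arbitrarily many scales.

**Contributions.** We work in the error-free model of [14], with a fixed number $k\ge2$ of unordered attributes and any number of ordered attributes.

- We propose algorithm *CP*, which finds an **exact** favorite in a $B$-bit dataset with $O(k^2(\log n+B))$ questions. The constant in this bound is absolute. For fixed $k$, we obtain the tight bound $\Theta(\min\{n,B\})$ (Theorem 4.3 and Corollary 4.4). Thus, the $O(\log n)$ guarantee of *DI* extends to every fixed $k$ when $B=O(\log n)$.
- We propose algorithm *PR* for **arbitrary real data**. For $0<\varepsilon\le1$, it finds a tuple within a factor $1+\varepsilon$ of the smallest distance with $O(\log n+\varepsilon^{-k/4})$ questions (Theorem 5.5). It assumes nothing about the spread or distribution of the tuples. A variant runs without knowing $\varepsilon$ (Corollary 5.7).
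- We prove matching lower bounds, including for randomized algorithms (Theorem 3.2). In particular, an exact answer on real data needs $\Omega(n)$ questions in the worst case. Hence, the factor $c$ of *EDI* cannot be bounded by a constant.

We count questions only and make no claims about running time.

Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 handles bounded precision, Section 5 handles real data, and Section 6 concludes.

## 2 RELATED WORK

We separate queries that are given the expected point from queries that must learn about it.

### 2.1 Preference-based Queries

If the expected point is known, our task is approximate nearest neighbor search. Arya and Malamatos [1] partition $\mathbb R^d$ into $O(n)$ cells, each with $O(\varepsilon^{-(d-1)/2})$ candidate answers. Locating the cell uses the coordinates of the query, which are hidden in IOU.

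We borrow three tools from geometric approximation: separating rings [8], narrow cones [16], and Dudley's idea of describing a point together with a normal direction by their sum [5].

### 2.2 Interactive Queries

Xie, Wong and Lall [15] and Zhang, Tatti and Gionis [17] compare real tuples to find one of small regret under a linear utility. Squared distances can be linearized, but a regret guarantee does not then give a small *relative* error in distance. The smallest distance is unknown and may be tiny compared with the range of the utility.

Jamieson and Nowak [10] study rankings by distance to a hidden point in an average-case setting. Comparison-based neighbor search [7, 12, 13] works without coordinates. Its guarantees depend on disorder, doubling-measure or expansion conditions, which can fail even in the plane.

The closest results are those of Kane, Lovett, Moran and Zhang [11] and Cohen-Addad et al. [3]. The former introduce inference dimension and bound it for data of bounded precision or margin. They also prove an $\Omega(n)$ lower bound for classification in $\mathbb R^3$, using hypotheses that share one ordering and have one exceptional point each. Lemma 3.1 follows that pattern. The latter minimize an unknown linear function with $O(\kappa\log\kappa\log n)$ comparisons, where $\kappa$ is the conic dimension. For $B$-bit data in fixed dimension, the counting argument of [11] gives $\kappa=O(B)$.

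We use sorted chains as certificates, as in [3, 11]. We also use Hegedűs's strategy of testing a certificate for the majority hypothesis [9], the determinant potential from linear bandits [4], and barycentric spanners [2]. Finally, Gao et al. [6] find the maximum of $N$ numbers from a universe of size $m$ with $O(N+\log m)$ unary tests. Lemma 5.3 is a version of their result, which we prove in the form we need.

Our work differs from these studies in two ways. (1) We certify only a suffix of the predicted ranking at a time, which turns the product of $B$ and $\log n$ into a sum. (2) We determine the cost of not knowing the scale of the smallest distance, which is the source of the term $\varepsilon^{-k/4}$.

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A dataset $D\subseteq[0,1]^d$ has at most $n$ tuples, where $n\ge2$. It has $d_o\ge0$ ordered attributes and $k=d-d_o\ge2$ unordered attributes. As in [14], the user's expected point takes the largest value in $D$ on each ordered attribute. Its unordered part $e\in\mathbb R^k$ is an unknown point in the bounding box of the unordered values.

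For a tuple $q$, let $x_q\in\mathbb R^k$ be its unordered part. Let $h_q$ be the distance from its ordered part to the known ordered part of the expected point. The distance function and its square are
$$f_e(q)=\big(\|x_q-e\|^2+h_q^2\big)^{1/2},\qquad F_e(q)=f_e(q)^2 .$$
We drop the subscript when $e$ is the user's true point. Tuples with the same pair $(x_q,h_q)$ are merged.

A *favorite* $q^*$ is a minimizer of $f$. A tuple $q$ is an *$\varepsilon$-favorite* if $f(q)\le(1+\varepsilon)f(q^*)$. For $\varepsilon=0$, we read $\varepsilon^{-k/4}$ as $\infty$. A dataset is *$B$-bit*, where $B\ge1$, if all its values are multiples of $2^{-B}$. The point $e$ is never required to have bounded precision.

Logarithms have base 2. Unless stated otherwise, hidden constants depend only on $k$.

### 3.2 Interactive Framework

The algorithm knows $D$. In each question, it displays two tuples of $D$, and the one with the smaller distance *wins*. Ties may be resolved arbitrarily and inconsistently. A *scan* finds the best of $m$ tuples with $m-1$ questions by keeping the current winner.

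**Problem 1.** Given $D$ and $\varepsilon\in[0,1]$, return an $\varepsilon$-favorite using as few questions as possible in the worst case.

The case $\varepsilon=0$ is problem IOU. A randomized algorithm must respect its question budget and succeed with probability at least $2/3$ for every user.

### 3.3 Lower Bound

We construct users who agree with one common ranking, except that each of them moves a different tuple to the top.

**Lemma 3.1.** *Let $x_0=0$ and $x_1,\dots,x_m,e_1,\dots,e_m\in\mathbb R^k$. Suppose that for each $j\in\{1,\dots,m\}$,*

1. *$(1+\varepsilon)\|x_j-e_j\|<\|x_0-e_j\|$, and*
2. *the distances $\|x_i-e_j\|$, for $i\in\{0,\dots,m\}\setminus\{j\}$, strictly increase with $i$.*

*Then there is a dataset of $m+3$ tuples on which finding an $\varepsilon$-favorite takes at least $2m/3-1$ questions, even with randomization.*

*Proof.* Let $S$ be at least 16 times the largest absolute coordinate of the given points. Apply the map $y\mapsto(\frac14,\dots,\frac14)+y/S$ to all of them. Add $x_{m+1}=(0,\dots,0)$ and $x_{m+2}=(1,\dots,1)$, and set all ordered values to 1.

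Every $e_j$ now lies in the bounding box. Its distance to each original $x_i$ is at most $\sqrt k/8$. Its distance to $x_{m+1}$ lies in $[3\sqrt k/16,5\sqrt k/16]$, and its distance to $x_{m+2}$ is at least $11\sqrt k/16$. So condition 2 extends to the new tuples, and $x_j$ is the only $\varepsilon$-favorite of $e_j$.

Fix the random choices of an algorithm with budget $T$. Run it for at most $T$ questions, always letting the smaller index win. This run has at most $T$ losers and one output. If $x_j$ is none of these, user $e_j$ gives the same answers and receives a wrong output. The algorithm therefore succeeds for at most $T+1$ of the $m$ users. Averaging over the random choices gives $T+1\ge2m/3$. □

**Theorem 3.2.** *Fix $k\ge2$, and let $d_o\ge0$ be arbitrary. In the worst case, every deterministic or randomized algorithm needs*

*(a) $\Omega(\log n+\min\{n,\varepsilon^{-k/4}\})$ questions to find an $\varepsilon$-favorite in a real dataset, for $0\le\varepsilon\le1$;*

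*(b) $\Omega(\min\{n,B\})$ questions to find a favorite in a $B$-bit dataset.*

*Proof.* Take $n$ distinct tuples with $h_q=0$ and place $e$ at one of them. That tuple is the only valid output. With its random choices fixed, an algorithm with budget $T$ has at most $2^T$ outputs, so $T\ge\log(2n/3)$. Two 1-bit tuples already force one question. This covers all cases below in which the claimed minimum is bounded by a constant.

(a) Let $L\ge1$ be an integer. For $y\in\{1,\dots,L\}^{k-2}$ and $\ell\in\{1,\dots,L^2\}$, define two vectors in $\mathbb R^k$ by
$$U_{y,\ell}=\big(Ly,\ \ell-\|y\|^2,\ L^2\big),\qquad V_{y,\ell}=\Big(\frac{2y}{L},\ 1,\ \frac{1/2-\ell-\|y\|^2}{L^2}\Big).$$
When $k=2$, the block $y$ is empty. We have $\|U_{y,\ell}\|\le kL^2$, $\|V_{y,\ell}\|\le2k$, and
$$\langle U_{y',\ell'},V_{y,\ell}\rangle=\tfrac12+\ell'-\ell-\|y-y'\|^2 .$$
List the $L^k$ pairs $(y,\ell)$ by nondecreasing $\ell$, and normalize the vectors. With $\gamma=1/(4k^2L^2)$, we obtain unit vectors $u_j,v_j$ such that
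$$\langle u_j,v_j\rangle\ge\gamma,\qquad \langle u_i,v_j\rangle\le-\gamma\quad\text{for } i<j .$$

Put $R=4/\gamma$, $x_i=R^iu_i$ and $e_j=R^jv_j/\gamma$. For fixed $j$ and $i\ge1$, let
$$G_i=\|x_i-e_j\|^2-\|e_j\|^2=R^{2i}-2R^{i+j}\langle u_i,v_j\rangle/\gamma .$$
If $i<j$, then $R^{i+j}<G_i<R^{i+j+1}$. If $i>j$, then $R^{2i}/2\le G_i\le3R^{2i}/2$. These ranges are positive, disjoint and increasing, so condition 2 of Lemma 3.1 holds. Moreover, $G_j\le-R^{2j}=-\gamma^2\|e_j\|^2$. Since $(1-\gamma^2)^{-1/2}>1+\gamma^2/2$, condition 1 holds whenever $\varepsilon\le\gamma^2/2$.

Choose $L=\lfloor(32k^4\varepsilon)^{-1/4}\rfloor$, or $L=n$ if $\varepsilon=0$. Apply Lemma 3.1 to the first $m=\min\{n-3,L^k\}$ indices.

(b) Only two coordinates are needed, and the others are set to zero. Let $t_0=0$, $t_i=4^i$ for $i\ge1$, and $x_i=(t_i^2,t_i)$. For $j\ge1$, write $a=t_j$ and set $e_j=\frac12(3a^2+1,\,1-2a^3)$. Then $\|x_i-e_j\|^2-\|e_j\|^2=G(t_i)$, where
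$$G(t)=t\big((t-a)^2(t+2a)-1\big).$$
We have $G(a)<0=G(0)$. The derivative $4t^3-6a^2t+2a^3-1$ is positive on $[0,a/4]$ and on $[4a,\infty)$. Also, $G(a/4)<a^4<G(4a)$. Thus Lemma 3.1 applies with $\varepsilon=0$.

All coordinates have absolute value at most $64^m$, so we may take $S=2^{6m+4}$ in its proof. The resulting dataset is $(6m+4)$-bit. Choose $m=\min\{n-3,\lfloor(B-4)/6\rfloor\}$. □

### 3.4 Problem Characteristics

Fix a tuple $p$, called the *pivot*, and translate the unordered coordinates so that $x_p=0$. For each tuple $q$, the function
$$g_q(y)=F_y(q)-F_y(p)=b_q-2\langle x_q,y\rangle,\qquad b_q=\|x_q\|^2+h_q^2-h_p^2,$$
is affine in $y$. Call $q$ *eligible* if $x_q\ne0$ and $b_q>0$. Its *direction* is $u_q=x_q/\|x_q\|$, and its *threshold* is $\tau_q=b_q/(2\|x_q\|)$. Then
$$g_q(y)=2\|x_q\|\big(\tau_q-\langle u_q,y\rangle\big).\tag{1}$$
If $q$ wins against $p$, then $\langle u_q,e\rangle\ge\tau_q$. If it loses, then $\langle u_q,e\rangle\le\tau_q$.

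The next lemma describes a favorite that is noticeably better than the pivot.

**Lemma 3.3.** *Let $0<\alpha\le1$. Suppose that $F(q^*)<(1-\alpha)F(p)$ and $h_p<\alpha f(p)/8$. Then $q^*$ is eligible and $e\ne0$. With $s=\|e\|$ and $\theta=\langle u_{q^*},e/s\rangle$, we have*
$$\theta>\sqrt{\alpha/2},\qquad \frac{\alpha f(p)}{16}<\frac{\|x_{q^*}\|}{4}\le\tau_{q^*}<s\theta .$$

*Proof.* Write $x=x_{q^*}$. The assumptions give
$$2\langle x,e\rangle-\|x\|^2\ \ge\ -g_{q^*}(e)-h_p^2\ >\ \alpha F(p)/2 .$$
Hence $x$ and $e$ are nonzero, and $\theta>0$. The left side is at most $s^2\theta^2\le F(p)\theta^2$, which bounds $\theta$. It is also at most $2\|x\|f(p)$, so $\|x\|>\alpha f(p)/4>2h_p$. Therefore $b_{q^*}\ge\|x\|^2/2$ and $\tau_{q^*}\ge\|x\|/4$. Finally, $g_{q^*}(e)<0$ and (1) give $\tau_{q^*}<s\theta$. □

## 4 SPECIAL CASE OF IOU: BOUNDED PRECISION

We present algorithm *CP* (chain pruning) in a linear form, which Section 5 will reuse. The input is a set $A$ of at most $n$ vectors in $\mathbb R^r$, each of norm at most $K$, where $K\ge1$. The answer "$a$ wins against $a'$" is read as the constraint $\langle a,w\rangle\le\langle a',w\rangle$ on an unknown vector $w$. All hidden constants in Theorems 4.2 and 4.3 are absolute.

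### 4.1 Building a Chain

For a nonempty finite set $C\subset\mathbb R^r$, define
$$\Delta(C)=\max\big\{\|z_1\wedge\dots\wedge z_\ell\|^2:\ 0\le\ell\le r,\ z_1,\dots,z_\ell\in C-C\big\}.$$
Here $\|z_1\wedge\dots\wedge z_\ell\|^2$ is the Gram determinant, and it equals 1 when $\ell=0$. For nonempty $C\subseteq A$, we have $1\le\Delta(C)\le(2K)^{2r}$.

Given a predicted ranking of $C$, a short chain of comparisons suffices to remove enough points to reduce $\Delta$.

**Lemma 4.1.** *Let $c_1,\dots,c_N$ be any ordering of $C$. There are an index $j\le N$ and a subsequence $s_1,\dots,s_m$ with $m\le10r$ such that:*

1. *the set $C'=\{c_1,\dots,c_{j-1}\}$ is empty or satisfies $\Delta(C')<2^{-r}\Delta(C)$;*
2. *if $\|w\|\le1$ and $\langle s_1,w\rangle\le\dots\le\langle s_m,w\rangle$, then $\langle s_1,w\rangle\le\langle c_i,w\rangle+1$ for all $i\ge j$.*

*Proof.* Let $j$ be the least index with $\Delta(\{c_1,\dots,c_j\})\ge2^{-r}\Delta(C)$. This gives property 1.

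For a chain with gaps $z_i=s_{i+1}-s_i$, put $V=I+\sum_i z_iz_i^{\mathsf T}$. The Cauchy–Binet formula gives
$$\det V=\sum_{J:\,|J|\le r}\Big\|\bigwedge_{i\in J}z_i\Big\|^2.\tag{2}$$

*Starting the chain.* If $j=1$, start with $c_1$ alone. Otherwise, take differences attaining $\Delta(\{c_1,\dots,c_j\})$ and start with their at most $2r$ endpoints, in the given order. By the minimality of $j$, this chain ends with $c_j$.

Up to sign, each attaining difference is a sum of consecutive gaps. A matrix whose rows are indicator vectors of intervals has all minors in $\{0,\pm1\}$. So the attaining wedge product is a signed sum of at most $4^r$ distinct wedge products from (2). The Cauchy–Schwarz inequality yields $\Delta(\{c_1,\dots,c_j\})\le4^r\det V$, which also holds for $j=1$. Thus, initially, $\det V\ge8^{-r}\Delta(C)$.

*Extending the chain.* Process $c_{j+1},\dots,c_N$ in order. Let $s$ be the current last point of the chain. Append $c_i$ exactly when $(c_i-s)^{\mathsf T}V^{-1}(c_i-s)>1$, and update $V$.

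Each appended point more than doubles $\det V$. After $8r$ such steps, we would have $\det V>32^r\Delta(C)$. At that time there would be at most $10r$ gaps, so (2) would give
$$\det V\le\sum_{\ell\le r}\binom{10r}{\ell}\Delta(C)\le28^r\Delta(C).$$
This contradiction shows that $m\le10r$.

*Property 2.* It is immediate for points of the chain, including $c_j$. For a skipped point $c_i$, take $s$ and $V$ at the time it was skipped. All gaps have a nonnegative inner product with $w$. Summing over the gaps present at that time, we get
$$\langle s-c_i,w\rangle\le\sqrt{w^{\mathsf T}Vw}\le1+\sum_\ell\langle z_\ell,w\rangle=1+\langle s-s_1,w\rangle .$$
Rearranging proves the claim. □

### 4.2 Interacting with a User

The hyperplanes $(a-a')^\perp$, for distinct $a,a'\in A$, divide $\mathbb R^r$ into at most $n^{2r}$ open cells. A cell is *live* if it satisfies all answers received so far. To *test* a pair, we ask the user, unless all live cells agree on that pair. In the latter case, we adopt their answer.

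**Algorithm 1: Algorithm *CP***

1. Set $C\leftarrow A$, and start with no finalists.
2. While some pair has each of its two answers supported by at least $1/3$ of the live cells, ask that pair.
3. Order $C$ by the majority vote of the live cells. Build the chain and the set $C'$ of Lemma 4.1.
4. Test consecutive points of the chain, stopping at the first disagreement with this order. If there is none, make $s_1$ a finalist and set $C\leftarrow C'$.
5. If $C\ne\emptyset$, go to step 2. Otherwise, scan the finalists using tests and return the winner.

**Theorem 4.2.** *Whatever answers it receives, CP asks $O(r^2\log n+r\log(2K))$ questions. Its output $a^\circ$ satisfies $\langle a^\circ,w\rangle\le\min_{a\in A}\langle a,w\rangle+1$ for every $w$ with $\|w\|\le1$ that satisfies the answers.*

*Proof.* A question is asked only if both answers leave a live cell, so a live cell always exists. The closed convex cone of vectors satisfying the answers therefore has a nonempty interior. It is thus the closure of the union of the live cells. Hence every adopted answer holds throughout this cone, including at vectors with ties.

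After step 2, each pair has an answer supported by more than $2/3$ of the live cells. Any three such answers share a cell, so they cannot form a cycle. The majority vote in step 3 is therefore a total order.

Each question in step 2 leaves at most $2/3$ of the live cells. An execution of step 4 that finds a disagreement leaves fewer than $1/3$ of them. Each of these events occurs $O(r\log n)$ times. An execution without disagreement empties $C$ or divides $\Delta(C)$ by more than $2^r$, so it occurs at most $1+2\log(2K)$ times. Every execution of step 4 costs fewer than $10r$ questions. This proves the bound, including the final scan.

Every point is eventually removed. By Lemma 4.1, the finalist recorded at its removal is worse than it by at most 1. The output is at least as good as every finalist. □

### 4.3 Returning an Exact Favorite

**Theorem 4.3.** *A favorite in a $B$-bit dataset can be found deterministically with $O(k^2(\log n+B))$ questions, regardless of the number of ordered attributes.*

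*Proof.* If $n\le k$, scan the dataset. Otherwise, let $h_0=\min_qh_q$. Discard each $q$ with $h_q^2>h_0^2+k$, since it is worse than a tuple attaining $h_0$ for every $e\in[0,1]^k$. For the remaining tuples, put $\beta_q=\|x_q\|^2+h_q^2-h_0^2\in[0,2k]$. Define
$$\eta=(2k4^B)^{-(k+1)},\qquad a_q=\frac{\sqrt{k+1}}{\eta}(-2x_q,\beta_q),\qquad w_y=\frac{(y,1)}{\sqrt{k+1}} .$$
For $y\in[0,1]^k$, we have $\|w_y\|\le1$ and $\eta\langle a_q-a_{q'},w_y\rangle=F_y(q)-F_y(q')$. Run *CP* with $r=k+1$ and $\log K=O(k(B+\log k))$. Since $k<n$, the number of questions is as claimed.

Let $q^\circ$ be the output, and let $P$ be the polytope of points in $[0,1]^k$ that satisfy the answers. It contains $e$. For each remaining tuple $q$, Theorem 4.2 gives $F_y(q^\circ)-F_y(q)\le\eta$ for **all** $y\in P$.

Each function $4^B(F_y(q')-F_y(q))$ is affine in $y$ with integer coefficients. Its linear coefficients have absolute value at most $2\cdot4^B$. By Cramer's rule, the coordinates of any vertex of $P$ have a common denominator of at most $(2k4^B)^k$. A positive value of $F_y(q^\circ)-F_y(q)$ at a vertex would therefore be at least $4^{-B}(2k4^B)^{-k}>\eta$. So this function is nonpositive at every vertex, and hence at $e$. □

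**Corollary 4.4.** *For fixed $k\ge2$, finding a favorite among at most $n$ tuples with $B$-bit values takes $\Theta(\min\{n,B\})$ questions in the worst case.*

*Proof.* After the discarding step above, there are at most $(2^B+1)^k(k4^B+1)=2^{O(B)}$ distinct pairs $(x_q,h_q)$. Thus *CP* asks $O(B)$ questions, while a scan asks fewer than $n$. Theorem 3.2(b) gives the lower bound. □

## 5 GENERAL CASE OF IOU

We now allow arbitrary real values. Algorithm *PR* (pivot and refine) first finds a pivot within a constant factor of the smallest distance. It then uses comparisons with the pivot to select a collection of small subproblems, and solves them with *CP*.

### 5.1 Finding a Pivot

**Lemma 5.1.** *A tuple $p$ with $f(p)\le5f(q^*)$ can be found with $O(\log n)$ questions.*

*Proof.* Identify each tuple $q$ with $(x_q,h_q)\in\mathbb R^{k+1}$, so that $f$ is the distance to $E=(e,0)$. Let $\kappa=7^{k+1}$. Partition the unit sphere into $\kappa'=O(1)$ classes such that vectors in the same class have inner product at least $3/4$. Start with $C=D$, and repeat the following step while $\mu=|C|\ge4\kappa$.

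Put $j=\lfloor\mu/(2\kappa)\rfloor\ge2$. Among closed balls centered at points of $C$ and containing at least $j$ points of $C$, take one of least radius. Let $c$ be its center and $\rho>0$ its radius.

Consider the points of $C$ within distance $3\rho$ of $c$, and take a maximal subset of them with pairwise distances at least $\rho$. By comparing volumes, this subset has at most $\kappa$ points. The open balls of radius $\rho$ around them cover all the points considered, and each contains fewer than $j$ points of $C$. So at least $\mu/2$ points lie farther than $3\rho$ from $c$. Among these, choose a set $Q$ of at least $\mu/(2\kappa')$ points whose directions from $c$ lie in one class.

Let $q$ be the point of $Q$ nearest to $c$. Record $c$ as a finalist and compare it with $q$.

- If $q$ wins, then $f(c)\ge\|q-c\|/2>3\rho/2$. Every $y\in C$ within distance $\rho$ of $c$ has $f(y)\ge f(c)-\rho\ge f(c)/3$. Delete these points.
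- If $c$ wins, put $\nu=(q-c)/\|q-c\|$. Then $\langle E-c,\nu\rangle\le\|q-c\|/2$. Every $y\in Q$ has $f(y)\ge\langle y-E,\nu\rangle\ge\|y-c\|/4$, and hence $f(c)\le5f(y)$. Delete $Q$.

Each step deletes a constant fraction of $C$, so there are $O(\log n)$ steps. If $q^*$ is deleted, some finalist has distance at most $5f(q^*)$. A scan of the finalists and the remaining points gives $p$. □

### 5.2 Refining the Pivot

Fix $\alpha\in(0,1]$ and use the notation of Section 3.4. Our goal is a tuple $q$ with $F(q)\le F(q^*)+\alpha F(p)$.

*5.2.1 Information Maintenance.* We group the eligible tuples into overlapping lists according to their directions. There is one list for each triple $(\delta,z,\lambda)$ such that

- $\delta$ is a power of two with $\sqrt{\alpha/8}<\delta\le1$;
- $z$ lies on the grid $\sqrt{\delta/k}\,\mathbb Z^k$ and satisfies $\big|\|z\|-\sqrt2\big|\le3\sqrt\delta$;
- $\lambda$ is a multiple of $\delta/2$ with $|\lambda-1|\le2\sqrt\delta$.

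The list consists of the eligible tuples $q$ with $\|z-u_q\|^2\le\lambda$. We call $\delta$ its *level*.

At level $\delta$, the grid cubes around the points $z$ lie in a shell of volume $O(\sqrt\delta)$. So there are $O(\delta^{-(k-1)/2})$ choices of $z$ and $O(\delta^{-1/2})$ choices of $\lambda$. This gives $O(\delta^{-k/2})$ lists at level $\delta$, and $N=O(\alpha^{-k/4})$ lists in total.

**Lemma 5.2.** *Let $\delta$ be a level, and let $u,v$ be unit vectors with $\delta\le\langle u,v\rangle<2\delta$. Some triple $(\delta,z,\lambda)$ above satisfies $\|z-u-v\|\le\sqrt\delta/2$ and $\|z-u\|^2\le\lambda$, and has the following property. Every $u'$ with $\|z-u'\|^2\le\lambda$ satisfies*
$$\langle u',v\rangle\ge\langle u,v\rangle-\frac\delta2+\frac{\|u'-u\|^2}{4}.\tag{3}$$

*Proof.* Let $z$ be a grid point nearest to $u+v$, and put $\xi=z-u-v$. Then $\|\xi\|\le\sqrt\delta/2$. Since $\sqrt2\le\|u+v\|\le\sqrt2+2\delta$, this $z$ is allowed.

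The value $\|z-u\|^2=\|v+\xi\|^2$ differs from 1 by at most $\sqrt\delta+\delta/4$. Rounding it up to a multiple of $\delta/2$ gives an allowed $\lambda$. With $y=u'-u$, we have
$$\frac\delta2\ge\|z-u'\|^2-\|z-u\|^2=\|y\|^2-2\langle v+\xi,y\rangle\ge\frac{\|y\|^2}{2}-2\|\xi\|^2-2\langle v,y\rangle .$$
Since $2\|\xi\|^2\le\delta/2$, this gives (3). □

*5.2.2 Point Selection.* Let $t_1<\dots<t_m$ be the distinct thresholds of the eligible tuples. For a list $L$ and an integer $i\ge1$, the *probe* $(L,i)$ selects a tuple of $L$ with the least threshold that is at least $t_i$, and displays it with $p$. The result is *yes* if the selected tuple wins, and *no* otherwise. If $i>m$ or there is no such tuple, the result is no, and no question is asked.

Let $\mathrm{lo}$ be the largest index at which any list has received a yes. Let $\mathrm{hi}(L)$ be the least index at which $L$ has received a no. Initially, $\mathrm{lo}=0$ and $\mathrm{hi}(L)=H$, where $H$ is the least power of two exceeding $m$. Call $L$ *finished* if $\mathrm{hi}(L)\le\mathrm{lo}+1$. A finished list stays finished.

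Separate binary searches would use $O(N\log n)$ probes. As in [6], the searches can share their progress. We do not assume that the results are monotone in $i$.

**Lemma 5.3.** *Whatever the results of the probes, all lists can be finished with at most $4(N+\log H)$ probes.*

*Proof.* We work in phases. A phase starts with a set of *active* lists and an integer interval $I_0=[l_0,r_0)$ whose length is a power of two. We require that $l_0\le\mathrm{lo}$, that every active list has $\mathrm{hi}(L)\le r_0$, and that all other lists are finished. Initially, all lists are active and $I_0=[0,H)$.

During a phase, we keep a stack $(L_1,I_1),\dots,(L_\ell,I_\ell)$, initially empty. Each $I_i=[l_i,r_i)$ is a half of $I_{i-1}$, with $l_i\le\mathrm{lo}$ and $\mathrm{hi}(L_i)\le r_i$.

To *check* an active list $L$, repeat the following while $\mathrm{hi}(L)>r_\ell$: probe $(L,r_\ell)$, and pop the stack if the result is yes. The loop cannot run with an empty stack. A popped list is finished, because $\mathrm{hi}(L_\ell)\le r_\ell\le\mathrm{lo}$. The phase makes two passes.

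1. Check each active list $L$ in turn. If $I_\ell$ then has length one, $L$ is finished. Otherwise, probe $L$ at the midpoint of $I_\ell$. Push $L$ with the upper half after a yes, and with the lower half after a no.
2. Go through the stack from bottom to top, checking each list that is still on it.

Popping cannot decrease $r_\ell$. So after the second pass, all $\ell$ lists on the stack satisfy $\mathrm{hi}(L)\le r_\ell$. They are the active lists of the next phase, whose starting interval is $I_\ell$. We stop when no active list remains.

A phase with $\mu$ active lists makes at most $\mu$ midpoint probes. Its checks receive at most $2\mu$ no results, and at most $\mu$ yes results because each causes a pop. If the next phase has $\ell$ active lists, its starting interval is shorter by a factor $2^\ell$. Hence the numbers $\mu$ sum to at most $N+\log H$. □

*5.2.3 Local Search.* When the range of the relevant functions is known, *CP* needs only logarithmically many questions, independently of $n$.

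**Lemma 5.4.** *Given a nonempty compact set $W\subset\mathbb R^k$ and numbers $M\ge\eta>0$, there is a procedure $\mathrm{Local}(W,M,\eta)$ that always asks $O(\log(2M/\eta))$ questions and returns a tuple $q^\circ$. If $e\in W$ and $|g_{q^*}|\le M$ on $W$, then $F(q^\circ)\le F(q^*)+\eta$.*

*Proof.* Let $r\le k+1$ be the dimension spanned by the vectors $(y,1)$ with $y\in W$. Choose $y_1,\dots,y_r\in W$ so that the vectors $(y_i,1)$ span the largest $r$-dimensional volume. Put $G_q=(g_q(y_1),\dots,g_q(y_r))$.

Keep the tuples with $G_q\in[-M,M]^r$, which include $p$. From these, keep one in each occupied cell of a grid of side $\eta/(2r)$. There remain $O((M/\eta)^r)$ tuples. Run *CP* on their vectors $2\sqrt r\,G_q/\eta$, which have norm at most $2rM/\eta$. Theorem 4.2 bounds the number of questions.

Suppose that the two conditions hold. By Cramer's rule and the choice of the $y_i$, we have $(e,1)=\sum_i\omega_i(y_i,1)$ with $|\omega_i|\le1$. Thus $g_q(e)=\langle G_q,\omega\rangle$. The tuple kept from the cell of $q^*$ exceeds $F(q^*)$ by at most $\eta/2$. Theorem 4.2, with $w=\omega/\sqrt r$, adds an error of at most $\eta/2$. □

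### 5.3 Summary

**Algorithm 2: Algorithm *PR***

1. Find a pivot $p$ by Lemma 5.1. Set $\alpha=\varepsilon/25$ and $\Lambda=16/\alpha$.
2. Build the lists and finish them by Lemma 5.3. If $\mathrm{lo}\ge1$, set $\sigma=t_{\mathrm{lo}}$.
3. For each $\rho\in\{h_p,\sigma\}$ that is defined and positive, call $\mathrm{Local}(\{y:\|y\|\le\Lambda\rho\},\ 9\Lambda^2\rho^2,\ \alpha\rho^2)$.
4. For each list $L$ with triple $(\delta,z,\lambda)$ whose probe at index $\mathrm{hi}(L)$ selected a tuple $a$, define
$$W_L=\big\{s'v':\ 0\le s'\le2\tau_a/\delta,\ \ \|v'-(z-u_a)\|\le2\sqrt\delta,\ \ |\langle u_a,v'\rangle|\le2\delta\big\},$$
where $v'$ ranges over $\mathbb R^k$. If $W_L\ne\emptyset$, call $\mathrm{Local}\big(W_L,\ 320\tau_a^2,\ \alpha\tau_a^2/(4\delta^2)\big)$.
5. Scan $p$ and the tuples returned by these calls, and return the winner.

**Theorem 5.5.** *Fix $k\ge2$ and let $0<\varepsilon\le1$. For every real dataset, with any number of ordered attributes, and for every expected point, PR returns an $\varepsilon$-favorite after $O(\log n+\varepsilon^{-k/4})$ questions.*

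*Proof.* We first count the questions. Steps 1, 2 and 5 use $O(\log n+N)$, and step 3 uses $O(\log(2/\alpha))$. A call at level $\delta$ in step 4 has $M/\eta=1280\delta^2/\alpha>1$. Write the levels as $2^i\delta_0$, where the least level $\delta_0$ is $\Theta(\sqrt\alpha)$. Such a call costs $O(i+1)$ questions, so step 4 costs
$$O\Big(\sum_{i\ge0}(2^i\delta_0)^{-k/2}(i+1)\Big)=O(\alpha^{-k/4}).$$

For correctness, it suffices to show that some tuple $q$ in step 5 satisfies
$$F(q)\le F(q^*)+\alpha F(p).\tag{4}$$
Indeed, $F(p)\le25F(q^*)$, so (4) gives $F(q)\le(1+\varepsilon)F(q^*)$. If $p$ satisfies (4), we are done. Assume from now on that $F(q^*)<(1-\alpha)F(p)$.

**Case 1: some $\rho$ in step 3 satisfies $\rho\le f(p)\le\Lambda\rho$.** The ball used in that call contains $e$. Every $y$ in the ball has $\|y-e\|\le2\Lambda\rho$, so $f_y(p)$ and $f_y(q^*)$ are at most $3\Lambda\rho$. Hence $|g_{q^*}(y)|\le9\Lambda^2\rho^2$. Lemma 5.4 gives (4), because $\alpha\rho^2\le\alpha F(p)$.

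**Case 2: there is no such $\rho$.** Since $h_p\le f(p)$, we must have $h_p<\alpha f(p)/8$. So Lemma 3.3 applies. Write
$$u=u_{q^*},\qquad \tau=\tau_{q^*},\qquad s=\|e\|,\qquad v=e/s,\qquad \theta=\langle u,v\rangle .$$
If $\sigma$ is defined, the yes at index $\mathrm{lo}$ shows that $\sigma\le s\le f(p)$. If also $\tau\le\sigma$, then $f(p)<\Lambda\tau\le\Lambda\sigma$, which is Case 1. Therefore $\tau=t_i$ for some $i\ge\mathrm{lo}+1$.

Since $\theta>\sqrt{\alpha/2}$, some level satisfies $\delta\le\theta<2\delta$. Let $L$ be the list that Lemma 5.2 gives for $u$ and $v$. It contains $q^*$, and $\mathrm{hi}(L)\le\mathrm{lo}+1\le i$. So the probe at index $\mathrm{hi}(L)$ selected a tuple $a\in L$ with $\tau_a\le\tau$, and $a$ lost to $p$. Consequently,
$$s\langle u_a,v\rangle\le\tau_a\le\tau<s\theta .$$
Combining $\langle u_a,v\rangle<\theta$ with (3), we obtain
$$\|u_a-u\|^2<2\delta,\qquad 0<\langle u-u_a,v\rangle\le\delta/2 .\tag{5}$$
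In particular, $\langle u_a,v\rangle\ge\theta/2$, so $s\theta/2\le\tau_a<s\theta$. Together with Lemma 3.3, this gives
$$\frac{\tau_a}{2\delta}<s\le\frac{2\tau_a}{\delta},\qquad \tau<2\tau_a,\qquad \|x_{q^*}\|\le8\tau_a .\tag{6}$$

We now verify the two conditions of Lemma 5.4 for $W_L$. First,
$$\|v-(z-u_a)\|\le\|u+v-z\|+\|u_a-u\|\le(\tfrac12+\sqrt2)\sqrt\delta\le2\sqrt\delta ,$$
and $0<\langle u_a,v\rangle<2\delta$. With (6), this shows that $e=sv\in W_L$.

Second, take any $s'$ and $v'$ allowed in the definition of $W_L$. Then $\|v'-v\|\le4\sqrt\delta$, so (5) gives
$$|\langle u,v'\rangle|\le|\langle u_a,v'\rangle|+|\langle u-u_a,v\rangle|+|\langle u-u_a,v'-v\rangle|\le2\delta+\tfrac\delta2+4\sqrt2\,\delta\le9\delta .$$
By (1) and (6),
$$|g_{q^*}(s'v')|\le2\cdot8\tau_a\cdot(2\tau_a+18\tau_a)=320\tau_a^2 .$$
The call for $L$ therefore has error at most $\alpha\tau_a^2/(4\delta^2)<\alpha s^2\le\alpha F(p)$. This proves (4). □

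**Corollary 5.6.** *For fixed $k\ge2$ and $0\le\varepsilon\le1$, finding an $\varepsilon$-favorite among at most $n$ real tuples takes $\Theta(\log n+\min\{n,\varepsilon^{-k/4}\})$ questions in the worst case, with or without randomization.*

*Proof.* Use *PR* if $\varepsilon^{-k/4}<n$, and a scan otherwise. Theorem 3.2(a) gives the lower bound. □

### 5.4 Extension to an Unknown Budget

A user may leave at any time, so it is useful not to fix $\varepsilon$ in advance.

**Corollary 5.7.** *For fixed $k\ge2$, there are a constant $C_k$ and a deterministic algorithm that maintains a recommended tuple with the following properties.*

1. *After $t\ge C_k\log n$ questions, the recommendation is an $O(t^{-4/k})$-favorite.*
2. *If every non-favorite tuple has distance greater than $(1+\gamma)f(q^*)$ for some $\gamma>0$, the recommendation is an exact favorite after $O(\log n+\gamma^{-k/4})$ questions. The algorithm is not given $\gamma$ and need not recognize this moment.*
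3. *The algorithm stops with an exact favorite after $O(n)$ questions.*

*Proof.* For $i=0,1,\dots$, as long as $2^i\log n<n$, run *PR* with $\varepsilon_i=(2^i\log n)^{-4/k}$. Keep the best output so far. Finish with a scan that starts from this tuple.

By Theorem 5.5, run $i$ is complete after $O(2^i\log n)$ questions in total, and the whole process uses $O(n)$. So at any time $t\ge C_k\log n$ before the end, the last completed run has $2^i\log n=\Omega(t)$. This gives properties 1 and 3. Under the assumption of property 2, every $\gamma$-favorite is a favorite, so property 2 follows from them. □

## 6 CONCLUSION

We have determined the worst-case number of questions for IOU with error-free answers and any fixed number $k\ge2$ of unordered attributes. An exact favorite in $B$-bit data costs $\Theta(\min\{n,B\})$ questions. An $\varepsilon$-favorite in real data costs $\Theta(\log n+\min\{n,\varepsilon^{-k/4}\})$ questions for $0\le\varepsilon\le1$. The number of ordered attributes affects neither bound.

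These results are theoretical. Algorithm *CP* keeps track of up to $n^{O(k)}$ cells, the constants of *PR* grow at least exponentially with $k$, and we have run no experiments. Efficient implementations, the best dependence on $k$ in Theorem 4.3, and users who make mistakes are left for future work.
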